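# On competing with the best batch-sampling distribution for solving linear least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized block coordinate descent can be fast on a badly conditioned least-squares problem if its batches follow a suitable joint distribution. With $n$ unknowns and batch size $q$, such a distribution has about $n^q$ parameters, and we show that the optimal rate is NP-hard to approximate. We then prove that a good distribution can be exploited without being found. Suppose that, for each Tikhonov parameter, some unknown distribution makes the expected projector well conditioned. For $q=n^{o(1)}$ and polynomial condition number, our algorithm learns a preconditioner with $n^{1+o(1)}$ parameters from $n^{o(1)}$ matrix-vector products and $n^{2+o(1)}$ further operations. Every right-hand side is then solved to accuracy $\varepsilon$ with $n^{o(1)}\log(1/\varepsilon)$ products. The result follows from a general theorem on matrices whose resolvents are spectrally equivalent to absolutely bounded matrices. It covers every matrix that is spectrally equivalent, up to a few outlying eigenvalues, to a block diagonal matrix with small unknown blocks or to a fixed real power of an unknown symmetric M-matrix.

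**Keywords:** linear least-squares problem, batch-sampling, stochastic preconditioning, matrix-vector complexity, learned preconditioner

**MSC codes:** 65F08, 65F10, 65F20, 68W20

## 1. Introduction

We study the problem
$$
\min_{x\in\mathbb R^n}\|Ax-b\|_2^2,\qquad A\in\mathbb R^{m\times n},\quad \operatorname{rank}(A)=n, \tag{1.1}
$$
with solution $x_{LS}$. Put $G=A^\top A$, and scale $A$ so that $\kappa^{-1}I\preceq G\preceq I$ for a known $\kappa\ge16$.

Randomized coordinate descent for (1.1) was analyzed by Leventhal and Lewis [15], and block versions by Needell et al. [20] and Gower and Richtárik [11]. The randomized batch-sampling coordinate descent (RBSCD) method of Xie and Yang [24] draws a batch $\tau$ of at most $q$ columns from an arbitrary joint distribution $\mathbf P$ and sets
$$
x^{(k+1)}=x^{(k)}+E_\tau A_\tau^\dagger(b-Ax^{(k)}).
$$
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the expected projector $\mathbb E(A_\tau A_\tau^\dagger)$ on $\operatorname{range}(A)$. Define
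$$
\beta(A,\mathbf P)=\lambda_n,\qquad \zeta_r(A,\mathbf P)=\lambda_{r+1}/\lambda_{n-r}\quad(0\le r<n/2),
$$
with $\zeta_r=\infty$ if the denominator vanishes. The exact worst-case one-step factor for the mean squared error in the $G$-norm is $1-\beta$. The number $\zeta_0$ is the stochastic condition number of Richtárik and Takáč [22], who call the problem of making it small *stochastic preconditioning*. The number $\zeta_r$ disregards $r$ outliers at each end.

Xie and Yang propose to learn $\mathbf P$ offline and reuse it for many right-hand sides. They report that the number of parameters confines their training to moderate sizes. For a listed family of batches, optimizing the probabilities is a semidefinite program [11], but the full list has about $n^q$ members.

Other fast solvers do not remove this obstacle.

- Without structural assumptions, Krylov methods use essentially the fewest matrix-vector products possible [5, 8].
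- Dereziński and Yang [9] reach nearly quadratic time when the ill-conditioning comes from a few large singular values.
- Matrix recovery from products [1, 17, 21, 23] approximates, in norm, an operator that one can apply. Here the relevant operator is the unavailable inverse, and it is structured only up to a spectral factor.
- Closest to our work, Jambulapati et al. [12] solve systems in perturbed Laplacians, Laplacian pseudoinverses and inverse M-matrices in $\widetilde O(n^2)$ time. Their framework needs an explicit dictionary of matrices and a fast solver for its nonnegative combinations. For general batches, the dictionary is too large and no such solver is known.

**Motivation.** The purpose of learning $\mathbf P$ is to obtain a small, reusable object that makes later solves fast. That object need not be a distribution. We therefore ask whether the mere existence of good batches can be exploited, at a cost whose exponent of $n$ does not grow with $q$.

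**Main contributions.** For $K\ge1$ write
$$
\Omega=\exp\sqrt{\ln\kappa\cdot\ln(K\ln\kappa)}. \tag{1.2}
$$
This is $\kappa^{o(1)}$ whenever $K=\kappa^{o(1)}$.

**(i) One solver for all joint distributions.** Suppose that every Tikhonov regularization of (1.1) admits a distribution with $\zeta_r\le K$. Then training takes $\operatorname{poly}(q,r,K,\Omega,\log n)$ products, and $n^2$ times such a factor in arithmetic (Theorem 4.2). Afterwards, the number of products per solve does not depend on $q$, $r$ or $n$. For pavings, the hypothesis is needed only for the unregularized problem.

**(ii) A general theorem on resolvents.** The method applies whenever the resolvents of $G$ are spectrally equivalent to matrices whose entrywise absolute values have bounded norm (Theorem 4.1). To our knowledge, this gives the first almost quadratic-time solvers for matrices spectrally equivalent to an unknown block diagonal matrix plus a low-rank one, or to a general power of an unknown M-matrix (Theorem 5.1). For the powers $\pm1$ treated in [12], the bounds there are sharper than ours.

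**(iii) A sharp product count.** If the norm bound in (ii) is $R$ and training may take polynomial time, then $R^2\operatorname{poly}(K,\Omega,\log n)$ products suffice. The exponent $2$ cannot be lowered (Remark 5.1).

**(iv) Hardness of direct optimization.** Approximating $\max_{\mathbf P}\beta$ is NP-hard, even within an exponential factor (Theorem 5.2).

Several ingredients are known. Continuation in a diagonal shift appears in [12, 13, 16], and recursive preconditioning with inner iterations in [3]. A factor of the form (1.2) arises from such a recursion in [7]. Our training loop is a sketched matrix multiplicative weights method [2] with a polynomial potential [6]. We add two things to these. The first is a multilevel step that needs only a sparse matrix lying approximately between two multiples of one resolvent. The second is a procedure that finds such a matrix without a dictionary.

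Section 2 describes the method, Section 3 collects the lemmas, and Section 4 proves the main theorems. Section 5 gives examples and lower bounds, and Section 6 concludes.

We close this section with notation. The columns of $E_\tau$ are the unit vectors indexed by $\tau$. We put $A_\tau=AE_\tau$, $G_{\tau\tau}=E_\tau^\top GE_\tau$, $\|x\|_G=\|Ax\|_2$ and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The matrix $|N|$ has entries $|N_{ij}|$, and
$$
\|N\|_{\rm abs}=\big\|\,|N|\,\big\|_2 .
$$
This norm is submultiplicative, and $\|N\|_2\le\|N\|_{\rm abs}\le\|N\|_F$. A *product* is one evaluation of $v\mapsto A^\top(Av)$. Arithmetic is exact, and a Gaussian variate has unit cost. The letter $c$ denotes absolute constants.

## 2. The learned resolvent preconditioning method

For $\mu>0$ let $T_\mu(G)=\mu(G+\mu I)^{-1}$, so that $0\prec T_\mu(G)\prec I$.

**Definition 2.1.** Let $K,R\ge1$. A positive definite matrix $G$ is *$(K,R)$-localized* if for every $\mu>0$ there is a symmetric matrix $N$ with
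$$
T_\mu(G)\preceq N\preceq K\,T_\mu(G),\qquad \|N\|_{\rm abs}\le KR. \tag{2.1}
$$

We call $N$ a *witness*. It may be dense, and the algorithm is not given it. A matrix that satisfies the first condition and has at most $d$ nonzeros per row is a witness with $R=\sqrt d$.

The first routine receives symmetric matrices $U\preceq V$ through their action on vectors. It seeks a sparse matrix that lies between them up to an error $\delta$.

> **Algorithm 2.1.** $\operatorname{Sparse}(U,V,R,\delta,\eta)$
>
> 1. Set $\theta=\delta/(48R)$, $\omega=512R^3/\delta^2$ and $W=\omega+1$. Let $p$ be the least odd integer with $p\ge16W\ln(2n)/\delta$. Set $t_*=\lceil32Wp/\delta\rceil$, $n_s=\lceil8\theta^{-2}\ln(8n^2t_*/\eta)\rceil$ and $Y_0=I_{2n}$.
> 2. For $t=1,\dots,t_*$:
>    - (a) Draw $n_s$ independent vectors $(z',z'')=Y_{t-1}^{(p-1)/2}g$, where $g\sim\mathcal N(0,I_{2n})$ and $z',z''\in\mathbb R^n$. Let $\widehat w_i$ be the sample mean of $(z'_i)^2+(z''_i)^2$, and $\widehat D_{ij}$ that of $z'_iz'_j-z''_iz''_j$.
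>    - (b) Set $Q_t=0$ and give each index $i$ the capacity $\widehat w_i$. Scan the pairs $i\le j$, and *select* those with $|\widehat D_{ij}|\ge4\theta\sqrt{\widehat w_i\widehat w_j}$. For each selected pair in turn, let $f_{ij}=f_{ji}$ be the smaller of the two remaining capacities. Subtract it from both (once if $i=j$), and set
>      $$(Q_t)_{ij}=(Q_t)_{ji}=\operatorname{sign}(\widehat D_{ij})\,f_{ij}\big/\sqrt{\widehat w_i\widehat w_j}.$$
>    - (c) Set $M_t=\operatorname{diag}(U-\omega Q_t,\ \omega Q_t-V)$ and $Y_t=Y_{t-1}+M_t/(2Wt_*)$.
> 3. Return $Q=(\omega/t_*)\sum_tQ_t$.

The matrix $Y_t$ is applied through $U$, $V$ and the sparse sum $Q_1+\dots+Q_t$. The entries of $\widehat D$ are computed during the scan and are not stored.

For positive definite $F$ and $B$, let
$$
\operatorname{Rich}(F,B,t)=\sum_{i=0}^{t-1}(I-BF)^iB .
$$
This operator maps $y$ to the result of $t$ Richardson steps $x\leftarrow x+B(y-Fx)$ from $x=0$. Fix
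$$
L=\Big\lceil\sqrt{\ln\kappa/\ln(K\ln\kappa)}\Big\rceil,\quad s=\kappa^{1/L},\quad \Lambda=40K,\quad J=\lceil\Lambda\ln(20Ks)\rceil,
$$
and put $\mu_\ell=s^{-\ell}$, $G_\ell=G+\mu_\ell I$ and $C_\ell=G_\ell^{-1}$. Since $\kappa\ge16$, we have $L\le\log_2\kappa$, and hence $2\le s\le\Omega$.

> **Algorithm 2.2.** Learned resolvent preconditioning (LRP)
>
> **Training.** Input: $K,R,\kappa$ and products with $G$. Set $B_0=I$. For $\ell=0,\dots,L-1$:
>
> 1. Define $Z_\ell=\mu_{\ell+1}\operatorname{Rich}(G_{\ell+1},B_\ell/\Lambda,\lceil s\Lambda\rceil)$.
> 2. Compute $Q=\operatorname{Sparse}\big(Z_\ell/(2K),\,Z_\ell,\,R,\,1/(2Ks),\,1/(nL)\big)$, and store $N_\ell=4KQ+(3/s)I$.
> 3. Define $\widetilde C_\ell=\operatorname{Rich}(G_\ell,B_\ell/\Lambda,J)$ and
>    $$B_{\ell+1}=2\widetilde C_\ell\,\big(I+s\mu_\ell N_\ell\widetilde C_\ell\big). \tag{2.2}$$
>
> **Solving.** Input: $b$ and $x^{(0)}$. Compute $A^\top b$ and iterate
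> $$x^{(k+1)}=x^{(k)}+\Lambda^{-1}B_L\big(A^\top b-Gx^{(k)}\big).$$

Only the sparse matrices $N_0,\dots,N_{L-1}$ are stored. The operators $Z_\ell$, $\widetilde C_\ell$ and $B_\ell$ are applied recursively.

**Complexity comparison.** Let $\kappa$ be polynomial in $n$, let $K,R=n^{o(1)}$, and omit factors $\log(1/\varepsilon)$. Conjugate gradients needs up to about $\min\{n,\sqrt\kappa\}$ products for each right-hand side. A direct method needs a dense factorization and $n^2$ words. LRP trains with $n^{o(1)}$ products and $n^{2+o(1)}$ operations, and stores $n^{1+o(1)}$ words. Each solve then takes $\operatorname{nnz}(A)\,n^{o(1)}$ operations in total.

## 3. Lemmas

Lemmas 3.1 and 3.2 concern the recursion, and Lemmas 3.3–3.5 concern Algorithm 2.1. The last two lemmas are used to construct witnesses.

**Lemma 3.1.** *If $\gamma F^{-1}\preceq B\preceq F^{-1}$ with $\gamma>0$, then $\operatorname{Rich}(F,B,t)$ is symmetric and*
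$$
(1-e^{-\gamma t})F^{-1}\preceq\operatorname{Rich}(F,B,t)\preceq F^{-1}.
$$

*Proof.* The matrix $H=F^{1/2}BF^{1/2}$ has spectrum in $[\gamma,1]$, and $\operatorname{Rich}(F,B,t)=F^{-1/2}\big(I-(I-H)^t\big)F^{-1/2}$. ∎

The next lemma shows that an additive error of order $1/s$ in the learned matrix is harmless, however large $\kappa$ is.

**Lemma 3.2.** *Put $F_\ell=T_{\mu_{\ell+1}}(G)+s^{-1}I$. If $C_\ell\preceq B_\ell\preceq\Lambda C_\ell$ and $F_\ell\preceq N_\ell\preceq5KF_\ell$, then*
$$
C_{\ell+1}\preceq B_{\ell+1}\preceq\Lambda C_{\ell+1}.
$$

*Proof.* Drop the index $\ell$ and write $C'=C_{\ell+1}$. Consider an eigenvector of $G$ with eigenvalue $\lambda$, and put $t=\mu/(\lambda+\mu)$. On it, the ratio of the eigenvalue of $C+s\mu CFC=C+\mu C^2+\mu^2C^2C'$ to that of $C'$ is
$$
(1+t)\Big(1-t+\frac ts\Big)+t^2=1+\frac{t(1+t)}s\in[1,2].
$$
Hence $\overline B=C+s\mu CNC$ satisfies
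$$
C'\preceq\overline B\preceq10KC'. \tag{3.1}
$$

Let $\Delta=C-\widetilde C$ and $\epsilon=1/(20Ks)\le1/40$. Lemma 3.1 gives $0\preceq\Delta\preceq\epsilon C$. Thus $\|\Delta\|_2\le\epsilon/\mu$ and $\Delta^2\preceq\epsilon^2C/\mu$. Since $0\preceq N\preceq10KI$,
$$
s\mu\,\Delta N\Delta\preceq10Ks\epsilon^2C\preceq C/80 .
$$
The inequality $\|u+v\|_2^2\le2\|u\|_2^2+2\|v\|_2^2$ gives
$$
\tfrac12CNC-\Delta N\Delta\preceq\widetilde CN\widetilde C\preceq2CNC+2\Delta N\Delta .
$$
It follows that $\tfrac12\overline B\preceq\widetilde C+s\mu\widetilde CN\widetilde C\preceq2\overline B$. By (2.2), $\overline B\preceq B_{\ell+1}\preceq4\overline B$, and (3.1) finishes the proof. ∎

**Lemma 3.3.** *Let $R\ge1$ and $0<\delta\le1$, and take $\theta,\omega$ from Algorithm 2.1. Let $X',X''\succ0$ satisfy $\operatorname{tr}X'+\operatorname{tr}X''=1$. Put $D=X'-X''$ and $w_i=X'_{ii}+X''_{ii}$. Suppose that*
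$$
|\widehat D_{ij}-D_{ij}|\le\theta\sqrt{w_iw_j},\qquad|\widehat w_i-w_i|\le\theta w_i\qquad\text{for all }i,j. \tag{3.2}
$$
*Then step 2(b) produces a matrix $Q$ with at most $2n$ nonzeros and $\|Q\|_2\le1$. Moreover, every symmetric $N$ with $\|N\|_{\rm abs}\le R$ satisfies*
$$
\langle D,N\rangle\le\omega\langle D,Q\rangle+\delta/4. \tag{3.3}
$$

*Proof.* Each positive $f_{ij}$ exhausts a capacity, so at most $n$ pairs receive a nonzero value. Since $\sum_jf_{ij}\le\widehat w_i$, we have $\sum_j|Q_{ij}|\sqrt{\widehat w_j}\le\sqrt{\widehat w_i}$. The Schur test gives $\|Q\|_2\le1$.

By (3.2) and $\theta\le1/4$, a selected pair satisfies
$$
\operatorname{sign}(\widehat D_{ij})D_{ij}\ge2\theta\sqrt{w_iw_j}\ge\theta\sqrt{\widehat w_i\widehat w_j},
$$
and every other pair satisfies $|D_{ij}|\le6\theta\sqrt{w_iw_j}$. Let $\mathcal J$ be the set of indices whose final capacity is zero, and let $w(\mathcal J)=\sum_{i\in\mathcal J}w_i$. Then
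$$
\langle D,Q\rangle\ge\theta\sum_{i,j}f_{ij}\ge\theta\sum_{i\in\mathcal J}\widehat w_i\ge\tfrac34\theta\,w(\mathcal J). \tag{3.4}
$$

Every selected pair has an index in $\mathcal J$, and every pair satisfies $|D_{ij}|\le\sqrt{w_iw_j}$. Let $u$ be the unit vector with entries $\sqrt{w_i}$, and let $u_{\mathcal J}$ agree with $u$ on $\mathcal J$ and vanish elsewhere. Then
$$
\langle D,N\rangle\le6\theta\,u^\top|N|u+2u_{\mathcal J}^\top|N|u\le\frac\delta8+2R\sqrt{w(\mathcal J)}\le\frac\delta4+\frac{8R^2}\delta w(\mathcal J).
$$
Since $\tfrac34\theta\omega=8R^2/\delta$, this and (3.4) give (3.3). ∎

**Lemma 3.4.** *Let $W\ge2$ and $0<\delta\le1$. Let $p\ge16W\ln(2n)/\delta$ and $t_*\ge32Wp/\delta$ be integers. Let $M_1,\dots,M_{t_*}$ be symmetric matrices of order $2n$ with $\|M_t\|_2\le W$, and put $Y_t=I+(M_1+\dots+M_t)/(2Wt_*)$. If*
$$
\langle Y_{t-1}^{p-1},M_t\rangle\le\tfrac\delta4\operatorname{tr}Y_{t-1}^{p-1}\qquad\text{for all }t,
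$$
*then $t_*^{-1}\sum_tM_t\preceq\delta I$.*

*Proof.* Put $\Phi_t=\operatorname{tr}Y_t^p$. Fix $t$, and let $\Delta=M_t/(2Wt_*)$, $Y(u)=Y_{t-1}+u\Delta$ and $h(u)=\operatorname{tr}Y(u)^p$. For $0\le u\le1$ we have $\tfrac12I\preceq Y(u)\preceq(1+1/t_*)Y_{t-1}$. Hence $h(u)\le e\,\Phi_{t-1}$, and the hypothesis gives
$$
h'(0)\le p\delta\,\Phi_{t-1}/(4Wt_*).
$$

For $y,z>0$ we have $y^iz^j+y^jz^i\le y^{i+j}+z^{i+j}$. Applying this in an eigenbasis of $Y(u)$ yields
$$
h''(u)=p\sum_{i+j=p-2}\operatorname{tr}\big(Y(u)^i\Delta Y(u)^j\Delta\big)\le p^2\|\Delta\|_2^2\operatorname{tr}Y(u)^{p-2}\le\frac{e\,p^2}{t_*^2}\Phi_{t-1}.
$$
Taylor's formula and summation over $t$ now give
$$
\ln\lambda_{\max}(Y_{t_*})\le\frac{\ln\Phi_{t_*}}p\le\frac{\ln(2n)}p+\frac\delta{4W}+\frac{2p}{t_*}\le\frac{3\delta}{8W}.
$$
Since $e^x\le1+4x/3$ on $[0,3/16]$, we obtain $\lambda_{\max}(Y_{t_*})\le1+\delta/(2W)$, which is the claim. ∎

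**Lemma 3.5.** *Let $\|U\|_2,\|V\|_2\le1$, $R\ge1$ and $\delta,\eta\in(0,1]$. Suppose that $U\preceq N_*\preceq V$ for some $N_*$ with $\|N_*\|_{\rm abs}\le R$. Put $\chi=2\delta^{-1}\ln(2n/\eta)$.*

*(a) With probability at least $1-\eta$, Algorithm 2.1 returns a symmetric $Q$ with at most $n(R\chi)^c$ nonzeros and*
$$
U-\delta I\preceq Q\preceq V+\delta I. \tag{3.5}
$$
*It applies $U$ and $V$ at most $(R\chi)^c$ times. It uses at most $n^2(R\chi)^c$ further operations and $n(R\chi)^c$ words.*

*(b) A polynomial-time variant gives the same guarantee on $Q$ with at most $R^2\chi^c$ applications of $U$ and $V$.*

*Proof.* (a) Condition on the rounds before $t$, and write
$$
Y_{t-1}^{p-1}/\operatorname{tr}Y_{t-1}^{p-1}=\operatorname{diag}(X',X'').
$$
A common rescaling of the samples does not change $Q_t$. We may therefore assume that they have this covariance.

The mean of $n_s$ independent squares of a centered Gaussian variable is within a factor $1\pm\theta$ of the variance, except with probability $2e^{-n_s\theta^2/8}$. Apply this to the variables $z'_i/\sqrt{X'_{ii}}\pm z'_j/\sqrt{X'_{jj}}$ and to their analogues for $z''$. By polarization, the sample covariances of $z'$ are accurate to $\theta\sqrt{X'_{ii}X'_{jj}}$, and likewise for $z''$. The Cauchy–Schwarz inequality then gives (3.2). The failure probability is at most $8n^2e^{-n_s\theta^2/8}\le\eta/t_*$.

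When (3.2) holds, Lemma 3.3 gives $\|M_t\|_2\le W$ and
$$
\begin{aligned}
\langle\operatorname{diag}(X',X''),M_t\rangle&=\langle X',U\rangle-\langle X'',V\rangle-\omega\langle D,Q_t\rangle\\
&\le\langle X',U-N_*\rangle+\langle X'',N_*-V\rangle+\delta/4\le\delta/4 .
\end{aligned}
$$
A union bound and Lemma 3.4 give (3.5).

The algorithm makes $O(t_*n_sp)$ multiplications by $U$, by $V$ and by matrices with at most $2nt_*$ nonzeros. The scans cost $O(n^2n_st_*)$ operations. Each of $t_*$, $n_s$ and $p$ is at most $(R\chi)^c$, which proves the cost bounds.

(b) Let $\mathcal K$ be the set of symmetric $N$ with $\|N\|_2\le1$ and $\|N\|_{\rm abs}\le R$. It contains $N_*$ and the Frobenius unit ball of symmetric matrices. It is described by the constraints $-I\preceq N\preceq I$, $|N_{ij}|\le H_{ij}$ and $H\preceq RI$, with an auxiliary symmetric $H$. Linear functions can therefore be maximized over $\mathcal K$ to a prescribed accuracy in polynomial time.

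Replace $\omega Q_t$ by a matrix $N_t\in\mathcal K$ that maximizes $\langle\widehat D,\cdot\rangle$ to within $(\delta/16)\sum_i\widehat w_i$. Under (3.2), $|\langle\widehat D-D,N\rangle|\le\theta R$ for all $N\in\mathcal K$. Hence
$$
\langle D,N_*\rangle\le\langle D,N_t\rangle+\delta/8+2\theta R\le\langle D,N_t\rangle+\delta/4 .
$$
The argument of (a) now works with $W=2$. Thus $p,t_*\le\chi^c$ and $n_s\le R^2\chi^c$.

The average $\overline N$ of the $N_t$ is an explicit member of $\mathcal K$ that satisfies (3.5). To make it sparse, apply (a) with $U=V=\overline N$, which needs no further access to the original matrices. Run both stages with $\delta/2$ and $\eta/2$. ∎

A matrix has *factor width at most $q$* if it is a sum of matrices $vv^\top$ in which each $v$ has at most $q$ nonzeros [4].

**Lemma 3.6.** *If $N$ has factor width at most $q$, then $N\preceq q\operatorname{diag}(N)$ and $\|N\|_{\rm abs}\le q\max_iN_{ii}$.*

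*Proof.* Both $u^\top Nu$ and $|u|^\top|N||u|$ are at most $\sum_v\big(\sum_i|v_iu_i|\big)^2\le q\sum_iN_{ii}u_i^2$. ∎

**Lemma 3.7.** *Let $T\succ0$ and let $N^0$ be symmetric. Suppose that $T^{-1/2}N^0T^{-1/2}$ has at most $r$ eigenvalues above $K$ and at most $r$ below $1$. Then there is $N$ with $T\preceq N\preceq KT$ such that $N^0-N$ has at most $r$ positive and at most $r$ negative eigenvalues.*

*Proof.* Move each eigenvalue of $T^{-1/2}N^0T^{-1/2}$ to the nearest point of $[1,K]$, and multiply by $T^{1/2}$ on both sides. ∎

## 4. Convergence analysis of the LRP method

Theorem 4.1 bounds the rate and the cost of LRP. Theorem 4.2 shows that good batch-sampling distributions supply its hypothesis.

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Let $G=A^\top A$ be $(K,R)$-localized, with $\kappa^{-1}I\preceq G\preceq I$. Let $\Omega$ be given by (1.2), and put*
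$$
\Theta=\big(KR\,\Omega\ln(2n)\big)^c .
$$

*(a) Training uses at most $\Theta$ products, $n^2\Theta$ further operations and $n\Theta$ words.*

*(b) With probability at least $1-1/n$ over the training, for all $b$, $x^{(0)}$ and $k$ simultaneously,*
$$
\|x^{(k)}-x_{LS}\|_G\le\Big(1-\frac1{80K}\Big)^k\|x^{(0)}-x_{LS}\|_G. \tag{4.1}
$$
*One iteration uses at most $(K\Omega)^c$ products and $n\Theta$ further operations.*

*(c) If training may take polynomial time and space, the conclusions of (b) can be reached with at most $R^2\big(K\Omega\ln(2n)\big)^c$ training products.*

*Proof.* We show by induction that
$$
C_\ell\preceq B_\ell\preceq\Lambda C_\ell. \tag{4.2}
$$
For $\ell=0$ this follows from $I\preceq G_0\preceq2I$.

Assume (4.2) at level $\ell$, and write $T=T_{\mu_{\ell+1}}(G)$. Since $s^{-1}C_{\ell+1}\preceq C_\ell\preceq C_{\ell+1}$, Lemma 3.1 with $\gamma=1/(s\Lambda)$ gives
$$
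\tfrac12T\preceq Z_\ell\preceq T .
$$
Let $N$ be a witness for $\mu_{\ell+1}$. Then
$$
\frac{Z_\ell}{2K}\preceq\frac N{2K}\preceq\frac T2\preceq Z_\ell,\qquad\Big\|\frac N{2K}\Big\|_{\rm abs}\le R .
$$
Given the earlier levels, $Z_\ell$ is a fixed symmetric matrix, so Lemma 3.5 applies. Except with probability $1/(nL)$, it gives
$$
F_\ell\preceq2Z_\ell+\frac1sI\preceq N_\ell\preceq4KZ_\ell+\frac5sI\preceq5KF_\ell .
$$
Lemma 3.2 yields (4.2) at level $\ell+1$. All levels succeed with probability at least $1-1/n$.

Since $\mu_L=1/\kappa$, we have $G\preceq G_L\preceq2G$. By (4.2), the spectrum of $\Lambda^{-1}G^{1/2}B_LG^{1/2}$ lies in $[1/(2\Lambda),1]$. This proves (4.1).

We turn to the cost. Let $a_\ell$ count the multiplications by $G$ or by a stored sparse matrix in one application of $B_\ell$. Formula (2.2) uses $\widetilde C_\ell$ twice and $N_\ell$ once. Hence $a_0=0$ and $a_{\ell+1}\le2J(a_\ell+1)+1$, so
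$$
a_\ell+1\le(2J+2)^L. \tag{4.3}
$$
We have $2J+2\le(K\ln\kappa)^c$, $(K\ln\kappa)^{L-1}\le\Omega$ and $\ln\kappa\le\Omega$. The right side of (4.3) is therefore at most $(K\Omega)^c$. One application of $Z_\ell$ takes at most $\lceil s\Lambda\rceil(a_\ell+1)$ multiplications, which obeys a bound of the same form.

In each of the $L$ calls to Lemma 3.5,
$$
\chi=4Ks\ln(2n^2L)\le\big(K\Omega\ln(2n)\big)^c .
$$
Combining these bounds with Lemma 3.5(a) proves (a) and the costs in (b). Using Lemma 3.5(b) instead proves (c). ∎

**Remark 4.1.** Each level is fitted to the true resolvent, so the factor $K$ does not accumulate in (4.2). It accumulates only in the cost (4.3). The induction is valid for any integer $1\le L\le\log_2\kappa$, and it uses witnesses only at $\mu_1,\dots,\mu_L$. For fixed $L$ and $K$, training takes $\kappa^{c/L}\operatorname{poly}(R,\log(n\kappa))$ products, and each later iteration takes only $O(\log^L\kappa)$.

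Let
$$
A^{(\mu)}=\begin{bmatrix}A\\\sqrt\mu\,I\end{bmatrix}
$$
be the matrix of the Tikhonov problem $\min_x\|Ax-b\|_2^2+\mu\|x\|_2^2$.

**Theorem 4.2.** *Suppose that for every $\mu>0$ there is a distribution $\mathbf P_\mu$ on batches of at most $q$ columns with*
$$
\zeta_r(A^{(\mu)},\mathbf P_\mu)\le K .
$$
*Then $G$ is $(K,R)$-localized with $R=5q(1+\sqrt r)$, and Theorem 4.1 applies without knowledge of any $\mathbf P_\mu$.*

*In particular, let $\kappa\le n^{O(1)}$ and $q,r,K\le n^{o(1)}$. Then training takes $(\operatorname{nnz}(A)+n^2)\,n^{o(1)}$ operations. Each right-hand side is then solved to relative error $\varepsilon\le1/2$ in the $G$-norm in $\operatorname{nnz}(A)\,n^{o(1)}\log(1/\varepsilon)$ operations.*

*Proof.* Fix $\mu$, and put $H=G+\mu I$, $T=\mu H^{-1}$ and
$$
M=\mathbb E_{\tau\sim\mathbf P_\mu}\big(E_\tau H_{\tau\tau}^{-1}E_\tau^\top\big).
$$
The expected projector is $A^{(\mu)}M(A^{(\mu)})^\top$. Its eigenvalues $\lambda_i$ on the range of $A^{(\mu)}$ are those of $H^{1/2}MH^{1/2}$. Thus $N^0=\mu M/\lambda_{n-r}$ has factor width at most $q$ and satisfies the hypothesis of Lemma 3.7. Let $N$ be given by that lemma. It remains to bound $\|N\|_{\rm abs}$.

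Since $0\preceq N\preceq KI$, the matrix $N^0$ is bounded above by $KI$ plus a positive semidefinite matrix of rank at most $r$. Let $\mathcal J=\{i:N^0_{ii}>2K\}$, and scale the principal submatrix of $N^0$ on $\mathcal J$ to unit diagonal. The scaled matrix has at most $r$ eigenvalues above $1/2$. By Lemma 3.6 it has none above $q$. Taking traces gives $|\mathcal J|\le rq+|\mathcal J|/2$, so $|\mathcal J|\le2rq$.

Let $N'$ and $(N^0)'$ be obtained by zeroing the rows and columns indexed by $\mathcal J$. We have three estimates.

- Each row of $N$ has length at most $K$, so $\|N-N'\|_F\le K\sqrt{2|\mathcal J|}\le2K\sqrt{rq}$.
- Lemma 3.6 gives $\|(N^0)'\|_{\rm abs}\le2qK$.
- Both $N'$ and $(N^0)'$ lie between $0$ and $2qKI$, and their difference has rank at most $2r$. So $\|N'-(N^0)'\|_F\le2qK\sqrt{2r}$.

Their sum is at most $5qK(1+\sqrt r)$, which proves (2.1). Under the final assumptions, $\Omega$ and $\Theta$ are $n^{o(1)}$. ∎

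**Remark 4.2.** The numbers $\zeta_r(A,\mathbf P)$ do not change when the columns of $A$ are rescaled. If the columns are first normalized to equal length, the Tikhonov family becomes $G+\mu\operatorname{diag}(G)$ in the original variables. Both the hypothesis and the bounds of Theorem 4.2 are then invariant under column scaling, as are the bounds in [24].

**Remark 4.3.** Our benchmark is the stochastic condition number, and not $\beta$ alone. If every batch has exactly $q$ columns, then $\lambda_1\ge q/n$. So $\zeta_0\le K$ implies that RBSCD reduces the error by a constant factor within $K$ epochs of $n/q$ steps. The converse fails when $\lambda_1\gg q/n$. Theorem 4.2 tolerates $r$ such large eigenvalues. It does not give a fast solver for every matrix on which serial RBSCD is fast.

## 5. Examples and lower bounds

### 5.1. Localized matrices

The following criteria require no assumption about regularized problems. A *paving distribution* gives positive probability to each block of a partition of the columns, and to no other batch.

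**Theorem 5.1.**

*(a) Let $\widehat G$ be $(K_0,R)$-localized. If all but $r$ eigenvalues of $\widehat G^{-1}G$ lie in an interval $[\gamma,\gamma K_1]$ with $\gamma>0$, then $G$ is $(K_0K_1,\,R+\sqrt{2r})$-localized.*

*(b) A positive definite matrix that is block diagonal after a permutation, with blocks of order at most $q$, is $(1,\sqrt q)$-localized. If $\zeta_r(A,\mathbf P)\le K$ for some paving distribution with blocks of size at most $q$, then $G$ is $(K,\,\sqrt q+2\sqrt r)$-localized.*

*(c) Suppose that every nonempty column subset $\sigma$ has a distribution $\mathbf P_\sigma$ on batches of size at most $q$ with $\zeta_0(A_\sigma,\mathbf P_\sigma)\le K$. Then $G$ is $(K,q)$-localized.*

*(d) Let $\mathcal M$ be positive definite with nonpositive off-diagonal entries. For real $a\ne0$ and $g=\lceil|a|\rceil$, the matrix $\mathcal M^a$ is $(2^{g-1},2^g)$-localized.*

*Proof.* (a) Definition 2.1 is invariant under positive scalar multiples, so take $\gamma=1$. Put $K=K_0K_1$. Clipping the eigenvalues of $\widehat G^{-1/2}G\widehat G^{-1/2}$ gives a matrix $G'$ with $\widehat G\preceq G'\preceq K_1\widehat G$ and $\operatorname{rank}(G-G')\le r$. A witness $N^0$ for $\widehat G$ then satisfies
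$$
T_\mu(G')\preceq N^0\preceq KT_\mu(G').
$$
The matrices $T_\mu(G)$ and $T_\mu(G')$ agree on a subspace of codimension at most $r$. By the Courant–Fischer theorem, Lemma 3.7 applies to $T_\mu(G)$ and $N^0$. Both $N^0$ and the resulting $N$ lie between $0$ and $KI$, so $\|N-N^0\|_F\le K\sqrt{2r}$.

(b) In the block diagonal case, each block of $T_\mu$ has Frobenius norm at most $\sqrt q$. So $T_\mu$ is its own witness. For a paving distribution with probabilities $p_\tau$, let $\widehat G$ have the diagonal blocks $G_{\tau\tau}/p_\tau$ and no other nonzero entries. The eigenvalues of $\widehat G^{-1}G$ are $\lambda_1,\dots,\lambda_n$. Apply (a) with $2r$ exceptions.

(c) Differentiating $\det(I+G/\mu)=\sum_\sigma\det(G_{\sigma\sigma}/\mu)$ with respect to $G$ gives the identity of Mutný et al. [18]:
$$
(G+\mu I)^{-1}=\sum_{\sigma\ne\emptyset}\pi_\sigma E_\sigma G_{\sigma\sigma}^{-1}E_\sigma^\top,\qquad\pi_\sigma=\frac{\det(G_{\sigma\sigma}/\mu)}{\det(I+G/\mu)} .
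$$
As in the proof of Theorem 4.2, $\mathbf P_\sigma$ provides a matrix $M_\sigma$ of factor width at most $q$ with $G_{\sigma\sigma}^{-1}\preceq M_\sigma\preceq KG_{\sigma\sigma}^{-1}$. Then $N=\mu\sum_\sigma\pi_\sigma E_\sigma M_\sigma E_\sigma^\top$ lies between $T_\mu(G)$ and $KT_\mu(G)$. Lemma 3.6 gives $\|N\|_{\rm abs}\le qK$.

(d) The inverses $(\mathcal M+\nu I)^{-1}$, $\nu>0$, are entrywise nonnegative. For $0<\alpha<1$, Kato's formula [14] reads
$$
(\mathcal M^\alpha+\mu I)^{-1}=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{\nu^\alpha(\mathcal M+\nu I)^{-1}}{\mu^2+2\mu\nu^\alpha\cos\pi\alpha+\nu^{2\alpha}}\,d\nu .
$$
Thus $T_\mu(\mathcal M^\alpha)$ is entrywise nonnegative for $0<\alpha\le1$, and $\|T_\mu(\mathcal M^\alpha)\|_{\rm abs}\le1$. The identity $T_\mu(\mathcal M^{-\alpha})=I-T_{1/\mu}(\mathcal M^\alpha)$ gives $\|T_\mu(\mathcal M^{-\alpha})\|_{\rm abs}\le2$.

Take $N=2^{g-1}\big(T_{\mu^{1/g}}(\mathcal M^{a/g})\big)^g$. The first condition in (2.1) follows from $1+x^g\le(1+x)^g\le2^{g-1}(1+x^g)$ for $x\ge0$. The second follows from submultiplicativity. ∎

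Parts (a) and (b) cover every matrix that is spectrally equivalent to a positive definite block diagonal matrix plus a symmetric matrix of rank $r$. The partition is unknown, and the blocks may be very ill-conditioned. Theorem 4.1(c) handles this class with $(q+r)\big(K\Omega\ln(2n)\big)^c$ training products. Parts (a) and (d) cover spectral perturbations of higher-order and fractional powers of shifted Laplacians on arbitrary weighted graphs.

### 5.2. Lower bounds

**Remark 5.1.** Braverman et al. [5] show that randomized algorithms need $d^{1-o(1)}$ products to solve positive definite systems of order $d$ and condition number $O(d^2)$ to inverse-polynomial accuracy. Every such matrix is $(1,\sqrt d)$-localized, and $\Omega=d^{o(1)}$ for it. Hence $R^2$ in Theorem 4.1(c) cannot be replaced by $R^{2-\gamma}$ for any fixed $\gamma>0$. Likewise, the exponent of $q$ in the bound for pavings is optimal.

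The last theorem shows that optimizing the joint distribution directly is intractable in general. Its reduction adapts the one used by Natarajan [19] for sparse regression.

**Theorem 5.2.** *Given a rational matrix $A$ of full column rank and an integer $q$, it is NP-hard to distinguish*
$$
\max_{\mathbf P}\beta(A,\mathbf P)\ge\frac1{9n^2}\qquad\text{from}\qquad\max_{\mathbf P}\beta(A,\mathbf P)\le n\,4^{-n},
$$
*where $\mathbf P$ ranges over the distributions on batches of at most $q$ columns.*

*Proof.* We reduce from exact cover by 3-sets [10]. Let $S\in\{0,1\}^{3h\times d}$ be the incidence matrix of $d$ triples on $3h$ points, with $h\ge3$. Put $n=3h+d+1$, $q=h+1$, $\epsilon=2^{-n}$ and
$$
A_0=[\,I_{3h},\ -S,\ -\mathbf 1\,],\qquad A=\begin{bmatrix}A_0\\\epsilon I\end{bmatrix}.
$$

Suppose first that an exact cover exists, and let $\xi$ be its indicator vector. The vectors $v_0=(0,-\xi,1)$ and $v_j=(Se_j,e_j,0)$ lie in the kernel of $A_0$, and each has at most $q$ nonzeros. Every $x=(y,u,t)$ can be written as
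$$
x=tv_0+\sum_{j=1}^d(u_j+t\xi_j)v_j+\sum_{i=1}^{3h}z_ie_i,\qquad z=A_0x .
$$
Take as batches $\tau$ the supports of the $n$ vectors $v_0,v_j,e_i$, and denote the corresponding terms by $x_\tau$. Then
$$
\sum_\tau\|Ax_\tau\|_2^2\le\epsilon^2\big(qt^2+8\|u\|_2^2+8ht^2\big)+2\|z\|_2^2\le9q\|Ax\|_2^2 .
$$
Since $\|Ax\|_2^2=\sum_\tau(A_\tau A_\tau^\dagger Ax)^\top Ax_\tau$, the Cauchy–Schwarz inequality gives
$$
\sum_\tau\|A_\tau A_\tau^\dagger Ax\|_2^2\ge\|Ax\|_2^2/(9q).
$$
The uniform distribution on these batches therefore has $\beta\ge1/(9qn)\ge1/(9n^2)$.

Suppose next that no exact cover exists, and take $x=G^{-1}e_n$. If $n\notin\tau$, then $A_\tau^\top Ax=0$. If $n\in\tau$, then $\|A_\tau A_\tau^\dagger Ax\|_2^2=(G_{\tau\tau}^{-1})_{nn}$. This is the inverse squared distance from the last column of $A$ to the span of the other columns in $\tau$. There are at most $h$ of these, and they do not form an exact cover. So they all vanish in some row of $A_0$, and the distance is at least $1$.

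On the other hand, the vector $(\mathbf 1,0,1)$ lies in the kernel of $A_0$. Hence $\|Ax\|_2^2=(G^{-1})_{nn}\ge1/(n\epsilon^2)$. Every $\mathbf P$ therefore has $\beta\le n\epsilon^2$. ∎

## 6. Conclusions

If good batch-sampling distributions exist along the Tikhonov path, a small reusable preconditioner can be learned from few matrix-vector products, without identifying any batch. For pavings it is enough that a good distribution exists for the original problem. The same algorithm applies to all localized matrices, and its polynomial-time variant has the optimal exponent of $R$ in the number of products.

These are complexity results in exact arithmetic. The exponent $c$ is large, and we make no claim about practical performance. Three questions remain open. Can $\Omega$ be replaced by a power of $\log\kappa$? Can the Tikhonov hypothesis be dropped for overlapping batches? Can access to individual columns replace the benchmark $\zeta_r$ by the serial rate $\beta$?
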